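# Linear and Integer Programming with Sublinear Memory Take Exactly ⌊d/2⌋ + 1 Passes When the Dimension is Fixed

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear or integer program with a fixed number $d\ge 2$ of variables, whose $n$ constraints have $O(\log n)$-bit coefficients and can be read only in sequential passes. Let $q=\lfloor d/2\rfloor$. It is shown here that $q+1$ passes are necessary and sufficient for solving such programs with $o(n)$ bits of memory. With $q$ passes, every randomized algorithm needs $\Omega(n)$ bits. With any fixed number $p>q$ of passes, the memory needed to find an optimal point lies between

$$\Omega(n^{1-4\theta})\qquad\text{and}\qquad O(n^{1-\theta/3}\log n)$$

bits, where $\theta=1-q/p$. The upper bound is deterministic. By comparison, Clarkson's recursive algorithm stores about $\sqrt n$ constraints, and makes $d+1$ passes for linear programs and $2^d$ for integer programs. We also show that $d-2$ passes need $\Omega(\sqrt n)$ bits. For general convex constraints, finding the lexicographically least feasible point in $d-1$ passes needs $\Omega(n)$ bits.

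## 1 Introduction

A program with few variables may have too many constraints to store, and the natural cost is then the number of times they must be read. Clarkson's recursive algorithm [Cla95] suits this setting. It solves a random sample of the constraints, collects the constraints that the solution violates, and repeats. Each collection supplies a new member of a fixed set that determines the optimum. For a feasible linear program this set has at most $d$ members. So $d+1$ passes suffice, counting one for the sample, and the expected number of stored constraints is $O(d\sqrt n)$ (see [GW01]). For an integer program the same argument gives $2^d$ passes.

Chan and Chen [CC07] studied multi-pass linear programming explicitly, and stored about $n^{1/k}$ constraints using $O(k^{d-1})$ passes. Assadi, Karpov, and Zhang [AKZ19] reduced this to $O(dk)$ passes by adapting Clarkson's reweighting method. They also proved that any fixed number $p$ of passes needs $\Omega(n^{1/(2p)})$ bits, already in the plane. Bounds of $\Omega(n^{1/p})$ are known for a restricted class of deterministic algorithms [CC07], and for a related fixed-dimensional optimization problem [GM08]. None of these lower bounds grows with $d$, and none rules out two passes with $\sqrt n$ memory in every dimension.

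Here we determine how far the number of passes can be reduced before the memory must become linear. Throughout, $d\ge2$ and $p$ are fixed, constant factors may depend on them, and $q=\lfloor d/2\rfloor$. The answer is $q+1$, for linear and integer programs alike.

For $p>q$, put $\theta=1-q/p$. The algorithm of Theorem 3.4 stores $O(n^{1-\theta/3})$ constraints. For example, it solves integer programs in three variables with two passes and $O(n^{5/6})$ stored constraints. Theorem 4.2 shows that $q$ passes need $\Omega(n)$ bits.

The saving at $p=q+1$ is small when $d$ is large, and this cannot be avoided. Theorem 4.3 gives the lower bound $\Omega(n^{1-4\theta})$ for finding an optimal point, so the memory needed at the threshold is $n^{1-\Theta(1/d)}$. Two more bounds concern Clarkson's own parameters. With $d-2$ passes, $\Omega(\sqrt n)$ bits are necessary (Theorem 4.2). For convex constraints, to which his method extends [AS93], sublinear memory allows a saving of at most one of his $d+1$ passes (Theorem 4.4).

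The algorithm measures progress by counting simplices. The feasible region of a sample can be covered by $O(n^q)$ simplices, each cut by few constraints. Such covers are familiar from range searching [Cla88, CS89, Mat92]. We keep the constraints that cut the most simplices. The important constraints that we miss cut few, so the part of the region that still matters has a much smaller cover. A further argument avoids spending a separate pass on the sample.

The algorithm is described in §2 and analyzed in §3. The lower bounds are in §4, and §5 lists what remains open.

## 2 Linear and integer programming

### 2.1 The problem

The input is a sequence $S$ of $n$ closed halfspaces in $\mathbb R^d$, presented in the same arbitrary order in every pass. Their coefficients are integers of at most $\varphi$ bits, where $\varphi\ge\log_2 n$. The numbers $n$ and $\varphi$ are known in advance, as is an objective vector $c$ with entries of the same size. For $G\subseteq S$, let $\mathcal P(G)$ be the intersection of the halfspaces in $G$.

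We must minimize $c\cdot x$ over the points of $\mathcal P(S)$ (LP) or over its integer points (ILP), or report that there are none. We assume that a feasible program has a finite optimum. Memory includes all working space.

There is an integer $U=2^{O(\varphi)}$, depending only on $d$ and $\varphi$, such that the box $K=[-U,U]^d$ contains an optimum whenever one exists [Sch86, Chapters 10 and 17]. Let $Y$ be the finite set of points of $K$ whose coordinates are fractions with denominators at most $U$. By Cramer's rule, we may take $U$ large enough that $Y$ contains every vertex of every polytope $K\cap\mathcal P(G)$. Put $X=Y$ for LP, and $X=Y\cap\mathbb Z^d$ for ILP.

Order points lexicographically by $(c\cdot x,x_1,\dots,x_d)$. Let $x^*(G)$ be the first point of $X\cap\mathcal P(G)$. If there is none, let $x^*(G)=\infty$, which follows every point. Our task is to find $x^*(S)$. As in [Cla95], the following standard fact is essential. Put $D=2^d$.

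**Lemma 2.1** *There is a set $S^*\subseteq S$ of at most $D$ constraints such that every point of $X$ preceding $x^*(S)$ violates a member of $S^*$.*

**Proof.** The points of $K$ preceding $x^*(S)$ form a convex set. This set and the halfspaces of $S$ have no common point in the LP case, and no common integer point in the ILP case. Apply Helly's theorem in the first case, noting that $d+1\le D$. In the second, apply its integer version [Doi73, Bel77, Sca77]: a finite family of convex sets with no common integer point has a subfamily of at most $2^d$ sets with none. $\Box$

### 2.2 The algorithm

Fix $p>q$, and put

$$\theta=1-q/p,\qquad L=\lceil n^{\theta/3}\rceil,\qquad r=\lceil n/L^2\rceil .$$

Divide the stream into consecutive *chunks* $S_1,\dots,S_L$, each with at most $\lceil n/L\rceil$ constraints. The algorithm holds one chunk at a time, together with a growing set $W$ of retained constraints.

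In the first pass it finds a set $R_i\subseteq S_i$ of at most $r$ constraints with the following property:

> Every point of $Y$ that satisfies $R_i$ violates at most $\kappa=O(L\log n)$ constraints of $S_i$.

This is an $\epsilon$-net [HW87], and it can be built greedily. The points of $Y$ determine $O(n^d)$ distinct sets of violated constraints. Among the sets of size more than $\kappa$ that have not yet been hit, some constraint hits a fraction at least $\kappa/|S_i|$. For a suitable constant in $\kappa$, no such set remains after $r$ steps.

Let $P_i=K\cap\mathcal P(R_1\cup\dots\cup R_i)$, so that $P_1\supseteq\dots\supseteq P_L$. For each *flag* of $P_i$, that is, each maximal chain of nonempty faces, take the convex hull of the first vertices of those faces. Call the resulting family of simplices $\mathcal T_i$. This is the bottom-vertex construction [Cla88]. The simplices cover $P_i$, by induction on dimension: every point of a polytope lies on a segment from its first vertex to a facet.

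By the Upper Bound Theorem [McM70], a polytope of dimension at most $d$ with $N$ facets has $O(N^q)$ flags. (Pulling the vertices of the dual polytope makes it simplicial without reducing the number of flags.) So we can fix a bound

$$|\mathcal T_i|\le M_0=O\big((n/L)^q\big).$$

Put

$$\rho=D(d+1)\kappa/r,\qquad M_a=M_0\rho^a .$$

A halfspace $H$ *cuts* a simplex if it does not contain the whole simplex. For a family $\mathcal F$ of simplices, let $\mathcal F[H]$ consist of the members cut by $H$. Let $\mathrm{top}(S_i,\mathcal F)$ be the $r$ constraints of $S_i$ that cut the most members of $\mathcal F$, with ties broken arbitrarily, or all of $S_i$ if $|S_i|\le r$. To *apply* $\mathcal F$ to $S_i$ is to add these constraints to $W$.

The families we apply may be too large to list, so we use only families with short descriptions. Call $\mathcal F$ *$(i,a)$-admissible* if $|\mathcal F|\le M_a$ and $\mathcal F$ is a union of at most $D^a$ families of the form

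$$\mathcal T_j[H_1][H_2]\cdots[H_b],\qquad j\ge i,\quad 0\le b\le a .$$

Here $H_1,\dots,H_b$ are any halfspaces with $\varphi$-bit integer coefficients, and need not belong to $S$. The empty union is allowed. All simplices of an $(i,a)$-admissible family lie in $P_i$.

The *reach* of a family is the first point of $X\cap\mathcal P(W)$ that it fails to cover, or $\infty$ if it covers them all. Let $\mathrm{best}(i,a)$ be an $(i,a)$-admissible family whose reach, for the current $W$, is as late as possible. Figure 1 gives the algorithm.

```
function solve(S);

W ← ∅;
for i ← 1 to L do                        {pass 1}
    read S_i; compute R_i; W ← W ∪ R_i;
    A(1,i) ← T_i;
    apply A(1,i) to S_i
od;
for a ← 2 to p do                        {pass a}
    G(a) ← best(L, a−2);
    for i ← 1 to L do
        read S_i;
        A(a,i) ← best(i, a−1);
        apply G(a) and A(a,i) to S_i
    od
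od;
return x*(W);
```

Figure 1: The $p$-pass algorithm for LP and ILP.

Write $\mathcal G_a$ and $\mathcal A_{a,i}$ for the families in the figure. The families $\mathcal G_a$ alone would solve the problem, but would take one more pass. Their role is to let the families $\mathcal A_{a,i}$ stay one step ahead of them.

## 3 Analysis of passes and memory

At any moment, let $Z$ be the set of points of $X\cap\mathcal P(W)$ that precede $x^*(S)$. The set $Z$ only shrinks, and the output is correct once $Z$ is empty. Call the members of $S^*\setminus W$ *missing*. By Lemma 2.1, every point of $Z$ violates a missing constraint.

We first show that a discarded constraint cuts few simplices, and then use this to shrink a cover of $Z$.

**Lemma 3.1** *If the algorithm has applied $\mathcal F$ to $S_j$, and $H\in S_j\setminus W$, then $|\mathcal F[H]|\le\rho|\mathcal F|/D$.*

**Proof.** Every family applied to $S_j$ lies in $P_j$. Thus the vertices of its simplices are points of $Y$ that satisfy $R_j$. A halfspace cuts a simplex only if a vertex violates it, so each simplex is cut by at most $(d+1)\kappa$ constraints of $S_j$. Hence

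$$\sum_{H'\in S_j}|\mathcal F[H']|\le(d+1)\kappa|\mathcal F| .$$

Since $H$ was not retained, at least $r$ terms of this sum are as large as $|\mathcal F[H]|$. $\Box$

**Lemma 3.2** *Suppose that for each missing constraint $H$ there is an $(i,a)$-admissible family $\mathcal F_H$ that covers $Z$ and has been applied to a chunk containing $H$. Then*

$$\mathcal F=\bigcup_{H\text{ missing}}\mathcal F_H[H]$$

*is $(i,a+1)$-admissible and covers $Z$.*

**Proof.** There are at most $D$ missing constraints, so $\mathcal F$ has a description of the required form. By Lemma 3.1 it has at most $\rho M_a=M_{a+1}$ members. A point $z\in Z$ violates some missing $H$, and lies in some simplex of $\mathcal F_H$. That simplex is cut by $H$, and so belongs to $\mathcal F$. $\Box$

The algorithm knows neither $Z$ nor the missing constraints. However, $Z$ is an initial segment of $X\cap\mathcal P(W)$. So if any $(i,a)$-admissible family covers $Z$, then $\mathrm{best}(i,a)$ does too.

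**Lemma 3.3** *Each family chosen in Figure 1 covers $Z$ from the moment it is chosen.*

**Proof.** We use induction on the order of the choices. In the first pass, $\mathcal T_i$ covers $P_i$, which contains $Z$ once $R_i$ has been added. Likewise $\mathcal T_L$ is an $(L,0)$-admissible cover, so $\mathcal G_2$ covers $Z$.

Consider $\mathcal G_a$ for $a\ge3$. The family $\mathcal G_{a-1}$ is $(L,a-3)$-admissible, covers $Z$, and has been applied to every chunk. Lemma 3.2 gives an $(L,a-2)$-admissible cover, so $\mathcal G_a$ covers $Z$.

Now consider $\mathcal A_{a,i}$ for $a\ge2$. For a missing constraint $H\in S_j$, put

$$\mathcal F_H=\begin{cases}\mathcal G_a&\text{if } j<i,\\ \mathcal A_{a-1,j}&\text{if } j\ge i.\end{cases}$$

In the first case, $\mathcal F_H$ is $(L,a-2)$-admissible and was applied to $S_j$ earlier in the current pass. In the second, it is $(j,a-2)$-admissible and was applied to $S_j$ in the previous pass. In both cases it is $(i,a-2)$-admissible and covers $Z$. Lemma 3.2 gives an $(i,a-1)$-admissible cover, so $\mathcal A_{a,i}$ covers $Z$. $\Box$

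**Theorem 3.4** *Fix $d\ge2$ and $p>q$, and let $\theta=1-q/p$. The LP and ILP problems of §2.1 can be solved deterministically in $p$ passes with $O(n^{1-\theta/3}\varphi)$ bits of memory. The running time is $2^{O(\varphi)}$, which is polynomial when $\varphi=O(\log n)$.*

**Proof.** After the last pass, use Lemma 3.2 with $\mathcal F_H=\mathcal A_{p,j}$ for each missing $H\in S_j$. These families are $(1,p-1)$-admissible, so $Z$ is covered by at most $M_p$ simplices. We have

$$\rho=O(L^3\log n/n)=O(n^{-q/p}\log n),$$

and therefore

$$M_p=O\big((n/L)^q\,n^{-q}\log^pn\big)=O(L^{-q}\log^pn).$$

For large $n$ this is less than one. Then $Z$ is empty and $x^*(W)=x^*(S)$. For smaller $n$, store the whole input.

The set $W$ has at most $2pLr=O(n/L)$ members, and a chunk has $O(n/L)$. Given the sets $R_i$, a point of $Y$, a flag, a simplex, or an admissible family can be described in $O(\varphi)$ bits. In particular, a flag is described by at most $d$ constraints, made tight in succession. The size and reach of a family, the function $\mathrm{best}$, and each greedy choice for $R_i$ or $\mathrm{top}$ can all be computed by a bounded number of nested loops over such descriptions. To count an object only once, compare its description with all earlier ones. These loops take $O(\varphi)$ additional bits and $2^{O(\varphi)}$ time. $\Box$

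## 4 Lower bounds

The bounds in this section hold for arbitrary randomized algorithms that are correct with probability at least $2/3$, with no limit on computation. The output is determined from the memory at the end of the last pass. All constraints have $O(\log n)$-bit descriptions, and we repeat a constraint if necessary to have exactly $n$ of them.

### 4.1 The pointer problem

Write $[m]=\{0,\dots,m-1\}$, and let $N$ be a constant. Choose independently and uniformly a value $z_1\in[m]$, tables $f_1,\dots,f_{N-1}:[m]\to[m]$, and a table $f_N:[m]\to\{0,1\}$. We regard $z_1$ as a table $f_0$ with one entry. Put $z_{t+1}=f_t(z_t)$. The problem is to find the bit $b=z_{N+1}$.

The stream will consist of a bounded number of *blocks*. Each table is assigned to one block, with consecutive tables in different blocks, and the contents of a block depend only on its tables. A *reading* is one traversal of one block. Let $\tau_0$ be the first reading of the block of $f_0$. Let $\tau_t$ be the first reading of the block of $f_t$ after $\tau_{t-1}$.

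The next lemma is a standard pointer-chasing bound in the manner of Nisan and Wigderson [NW93]. A proof is included for the form needed here.

**Lemma 4.1** *An algorithm that stops before $\tau_N$, and finds $b$ with probability at least $2/3$, uses $\Omega(m)$ bits of memory.*

**Proof.** By averaging, fix the algorithm's random choices. Let it use $\lambda$ bits, and let it idle after stopping. Let $\Pi_t$ consist of $z_1,\dots,z_t$ and the memory contents after each reading before $\tau_t$. Each $\Pi_t$ has entropy at most $h=O(\lambda+\log m)$. The event that $\Pi_t$ takes a given value is an intersection of events that each concern one block. So the tables of different blocks remain independent given $\Pi_t$.

Let $\delta_t$ be the expected variation distance between the uniform distribution and the distribution of $z_{t+1}$ given $\Pi_t$. Then $\delta_0=0$.

Let $t\ge1$. Given $\Pi_{t-1}$, the rest of $\Pi_t$ depends only on blocks other than that of $f_t$. Hence $f_t$ has the same distribution given $\Pi_t$ as given $\Pi_{t-1}$. Let $\epsilon(a)\in[0,1]$ be the distance of $f_t(a)$ from uniform, given $\Pi_{t-1}$. Then

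$$\delta_t=E\,\epsilon(z_t)\le\delta_{t-1}+\frac1m\sum_aE\,\epsilon(a)\le\delta_{t-1}+\Big(\frac1m\sum_aI\big(f_t(a);\Pi_{t-1}\big)\Big)^{1/2},$$

where the last step uses the inequalities of Pinsker and Jensen. The entries of $f_t$ are independent, so the mutual informations sum to at most $h$.

Thus $\delta_N\le N\sqrt{h/m}$. The output is determined by $\Pi_N$, so it is correct with probability at most $1/2+\delta_N$. It follows that $h=\Omega(m)$. $\Box$

Both linear constructions use pairs of variables $(x_i,y_i)$ and the familiar tangents to a parabola,

$$T_i(s)=y_i-2sx_i+s^2=(y_i-x_i^2)+(x_i-s)^2 .$$

For fixed $s$, this is an affine function of the variables.

### 4.2 The threshold

The first construction stores $k$ pointers in each pair of variables, and joins the pairs in a cycle of maps whose composition is a contraction.

**Theorem 4.2** *Fix $d\ge2$ and $k\ge1$. Deciding the feasibility of a linear or integer program in $k(q-1)+1$ passes requires $\Omega(n^{1/k})$ bits. In particular, $q$ passes require $\Omega(n)$ bits, and $2q-1\ge d-2$ passes require $\Omega(\sqrt n)$ bits.*

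**Proof.** If $q=1$, it suffices to treat $k=1$. Take $N=kq$. For a word $\sigma\in[m]^k$, define

$$F_i(\sigma)=\big(f_i(\sigma_1),f_{q+i}(\sigma_2),\dots,f_{(k-1)q+i}(\sigma_k)\big)\qquad(1\le i<q),$$

$$F_q(\sigma)=\big(z_1,f_q(\sigma_1),\dots,f_{(k-1)q}(\sigma_{k-1})\big).$$

The words $\sigma^i=(z_i,z_{q+i},\dots,z_{(k-1)q+i})$ satisfy $F_i(\sigma^i)=\sigma^{i+1}$ for $i<q$, and $F_q(\sigma^q)=\sigma^1$.

Put $\beta=2(2m)^q$ and $\langle\sigma\rangle=\sum_\alpha\sigma_\alpha\beta^{k-\alpha}$. If two words first differ in position $\alpha$, their values differ by at least $\beta^{k-\alpha}/2$ and at most $m\beta^{k-\alpha}$. Their images under $F_i$ agree before position $\alpha$, and their images under $F_q$ agree in position $\alpha$ as well. So $F_i$ multiplies distances between values by at most $2m$, and $F_q$ multiplies them by at most $2m/\beta$.

For every word $\sigma$, include the constraints

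$$T_{i+1}(\langle F_i(\sigma)\rangle)\le4m^2\,T_i(\langle\sigma\rangle)\qquad(1\le i<q),\tag{1}$$

$$\beta^2\,T_1(\langle F_q(\sigma)\rangle)\le4m^2\,T_q(\langle\sigma\rangle),\tag{2}$$

$$T_q(\langle\sigma\rangle)\ge f_N(\sigma_k).\tag{3}$$

These use $2q\le d$ variables and number $O(m^k)$.

Suppose $b=0$, and take the integer point $x_i=\langle\sigma^i\rangle$, $y_i=x_i^2$. Constraints (1) and (2) follow from the distance bounds. In (3), both sides vanish for $\sigma=\sigma^q$, and the left side is at least one otherwise. So the program is feasible.

Conversely, take any real feasible point and put $e_i=T_i(\langle\sigma^i\rangle)$. Constraints (1) and (2) give

$$e_q\le(4m^2)^{q-1}e_1\le(4m^2)^q\beta^{-2}e_q=e_q/4 .$$

Hence $e_q\le0$, and (3) forces $b=0$.

Present the blocks in this order: first (3), then (1) for $i=q-1,\dots,1$, and last (2). The reading $\tau_0$ is in the first pass. Each later $\tau_t$ requires a new pass, except for the $k-1$ values $t=q,2q,\dots,(k-1)q$. So $\tau_N$ is in pass $k(q-1)+2$, and Lemma 4.1 applies with $m=\Theta(n^{1/k})$. $\Box$

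Theorems 3.4 and 4.2 together give the threshold of $q+1$ passes.

### 4.3 Above the threshold

To go beyond $q$ passes while keeping the memory near linear, we need more than $q$ pointers, each with nearly $n$ possible values. Each extra pointer is split into short digits, which become the leading digits of several variables $x_i$. It then costs only one additional variable.

**Theorem 4.3** *Fix $d\ge2$ and $p>q$, and let $\theta=1-q/p$. Finding an optimal point of a feasible, bounded linear or integer program in $p$ passes requires $\Omega(n^{1-4\theta})$ bits. If $g=\lfloor(d-p)/(2p-d)\rfloor\ge1$, it requires $\Omega(n^{g/(g+2)})$ bits.*

**Proof.** Put $j=2p-d$ and $\ell=d-p$. Then $1\le j\le2(p-q)$, $p=\ell+j$, and $d=2\ell+j$. If $\ell<j$, then $4\theta>1$ and there is nothing to prove. Otherwise $g\ge1$ and $g+2>p/j$, so $2/(g+2)<2j/p\le4\theta$. It therefore suffices to prove the second bound.

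*The program.* Take an integer $u\ge2$, and put $m=u^g$, $B=5m$, and $N=p$. The variables are $x_i,y_i$ for $1\le i\le\ell$, and $w_1,\dots,w_j$.

Partition $\{1,\dots,\ell\}$ into sets $I_1,\dots,I_j$, each of size at least $g$. For each $s$, write a number $a\in[m]$ in base $u$, with its digits $a^{(i)}\in[u]$ indexed by $i\in I_s$. Put

$$\omega_i=(8m^2)^{\ell-i},\qquad\mu=\ell\,\omega_1(Bu)^2,\qquad\Psi_s(a)=\sum_{i\in I_s}\omega_i\,T_i(Ba^{(i)})-w_s .$$

We minimize $w_1+\dots+w_j$ subject to the following constraints, for all $a\in[m]$ and $\gamma,\gamma'\in[u]$. An inequality with an absolute value stands for two linear inequalities.

- For $f_0$:
$$\Psi_1(z_1)\le0.\tag{4}$$
- For $f_s$, where $1\le s<j$:
$$\Psi_{s+1}(f_s(a))\le\mu\,\Psi_s(a).\tag{5}$$
- For $f_j$, with $\xi=B\gamma+f_j(a)$:
$$4m|x_1-\xi|\le T_1(\xi)+4m^2\,\Psi_j(a).\tag{6}$$
- For $f_{j+i}$, where $1\le i<\ell$, with $\xi=B\gamma+f_{j+i}(a)$:
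$$4m|x_{i+1}-\xi|\le T_{i+1}(\xi)+4m^2\,T_i(B\gamma'+a),\qquad T_i(B\gamma'+a)\ge0.\tag{7}$$
- For $f_p$:
$$T_\ell(B\gamma+a)\ge f_p(a).\tag{8}$$

There are $O(u^2m)=O(u^{g+2})$ constraints. Each table has its own block, and the blocks come in the order $f_p,\dots,f_0$. Thus $\tau_N$ is in pass $p+1$. By Lemma 4.1, it remains to show that any optimal point reveals $b$.

*A feasible point.* For $i\in I_s$, put

$$\gamma_i=z_s^{(i)},\qquad a_i=z_{j+i},\qquad\xi_i=B\gamma_i+a_i .$$

Set $x_i=\xi_i$ and $y_i=\xi_i^2$, except that $y_\ell=\xi_\ell^2+b$. Choose $w_s$ so that $\Psi_s(z_s)=0$. This is an integer point, and at this point

$$\Psi_s(a)=\sum_{i\in I_s}\omega_i\big((\xi_i-Ba^{(i)})^2-a_i^2\big).$$

A term vanishes if $a^{(i)}=\gamma_i$. Otherwise it is positive, since $|\xi_i-Ba^{(i)}|>4m$. So $1\le\Psi_s(a)\le\mu$ for $a\ne z_s$, which gives (4) and (5).

For (6) and (7), let $\Delta$ be the absolute value on the left. The first term on the right is at least $\Delta^2$, and the second is nonnegative. If $a$ is the true pointer into the table concerned, then $\Delta$ is a multiple of $B$, so $4m\Delta\le\Delta^2$. If it is not, the second term is at least $4m^2$, and $4m\Delta\le\Delta^2+4m^2$ always holds. The remaining inequalities in (7) are immediate.

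In (8), both sides equal $b$ when $B\gamma+a=\xi_\ell$, and the left side is at least one otherwise. So the point is feasible. Its objective value is $V+b$, where $V=\sum_i\omega_ia_i^2$.

*The optimum.* Now take any real feasible point. Constraints (4) and (5) give $\Psi_s(z_s)\le0$ for every $s$, so

$$\sum_sw_s\ge\sum_i\omega_i\,T_i(B\gamma_i).$$

Put $e_0=0$ and $e_i=T_i(\xi_i)$. By (7) and (8), every $e_i$ is nonnegative and $e_\ell\ge b$. By (6) and (7),

$$4m|x_i-\xi_i|\le e_i+4m^2e_{i-1}.\tag{9}$$

Since $0\le a_i<m$, it follows that

$$T_i(B\gamma_i)=a_i^2+e_i+2a_i(x_i-\xi_i)\ge a_i^2+e_i/2-2m^2e_{i-1}.$$

Multiply by $\omega_i$ and sum, using $2m^2\omega_{i+1}=\omega_i/4$. This shows that the objective value is at least $V+\frac14\sum_i\omega_ie_i$.

An optimal point of either the LP or the ILP has value at most $V+b$. So it satisfies $\sum_i\omega_ie_i\le4b$, and (9) then gives $|x_\ell-\xi_\ell|\le b/m$. Finally,

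$$y_\ell-x_\ell^2=e_\ell-(x_\ell-\xi_\ell)^2 .$$

This is zero if $b=0$, and at least $1-1/m^2>0$ if $b=1$. So the optimal point reveals $b$, and the memory is $\Omega(m)=\Omega(n^{g/(g+2)})$. $\Box$

### 4.4 Convex constraints

The halving in Theorem 3.4 depends on linearity. With nonlinear convex constraints, one variable per pointer is enough.

**Theorem 4.4** *Fix $d\ge2$. There is a class of feasible systems of $n$ convex constraints in $\mathbb R^d$, each semialgebraic of bounded complexity, for which finding the lexicographically least feasible point in $d-1$ passes requires $\Omega(n)$ bits.*

**Proof.** Take $N=d-1$, and define

$$v_1(x)=-x_1,\qquad v_{t+1}(x)=m\max\{v_t(x),0\}^2-x_{t+1}.$$

By induction, $v_t$ is convex and depends only on $x_1,\dots,x_t$. Use the constraint $x_1\ge-z_1$ and the convex constraints

$$x_{t+1}\ge m\big(2a\,v_t(x)-a^2\big)-f_t(a)\qquad(1\le t<d,\ a\in[m]).$$

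Apart from the first, each constraint bounds one variable from below in terms of earlier ones. So the lexicographic minimum is found by minimizing the variables in turn, starting with $v_1=z_1$.

If $v_t=z_t$, the right side above is $mz_t^2-m(z_t-a)^2-f_t(a)$. This is largest at $a=z_t$, because $0\le f_t<m$. Hence $x_{t+1}=mz_t^2-z_{t+1}$ and $v_{t+1}=z_{t+1}$. At the minimum, therefore, $v_d=b$.

There are $O(m)$ constraints. Present their blocks in the order $f_{d-1},\dots,f_0$, and apply Lemma 4.1. $\Box$

## 5 Concluding remarks

The size of the set $S^*$ controls the number of passes in Clarkson's algorithm, but in Theorem 3.4 it has no effect on the number of passes or on the exponent of the memory. This is why linear and integer programming have the same threshold.

The algorithm is not practical. Its search for covers is exhaustive, and even for $\varphi=O(\log n)$ the degree of its running time grows quickly with $d$ and $p$. It would be useful to attain $q+1$ passes and sublinear memory in nearly linear time.

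For $p>q$, the exponent saved over linear memory lies between $\theta/3$ and $4\theta$, and its exact value remains open. So does the exact number of passes for linear programming with memory $n^{1/2+o(1)}$. Theorems 4.2 and 4.3 show that more than $4d/7$ passes are needed there, since $g\ge3$ whenever $q<p\le4d/7$. Clarkson's $d+1$ passes suffice for feasible programs.
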